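# The Price of Robustness in Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear reward model lets a bandit algorithm generalize across arms, but it is rarely right for all of them. In the robust contextual bandit of Zhu and Kveton (2022), arm $i$ departs from the model by an unknown offset $v_i$. We remove all distributional assumptions on the offsets and ask how robust an algorithm can be if its regret must be at most $B$ when the model is right. We answer this question, up to logarithmic factors, for every budget $B$ and every profile of offset magnitudes. The answer is governed by an effective number of misspecified arms. One algorithm, which knows only $B$, is optimal for all profiles at once, and it runs in $\tilde O(d^2(d+K))$ time per round for $d$ features and $K$ arms. For example, when $q$ arms violate the model by arbitrary bounded amounts, the minimax $n$-round regret against the best well-specified arm is $\tilde\Theta(\sqrt{n(d+\min\{dq,K\})})$.

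## 1 Introduction

In a *contextual bandit* (Li et al., 2010), an agent repeatedly sees feature vectors of $K$ arms, pulls one arm, and observes its noisy reward. If the mean rewards are linear in $d$ features, then regret $\tilde O(\sqrt{dn})$ over $n$ rounds is attainable (Auer, 2002; Chu et al., 2011). The number of arms hardly matters, because the agent can reject an arm without trying it. For the same reason, errors in the model are dangerous: a few arms that violate it can lead the agent to reject many that do not.

Two remedies are well understood. The first tolerates a uniform error $\varepsilon$ and pays an extra $\sqrt d\,\varepsilon n$ (Lattimore et al., 2020; Takemura et al., 2021). One badly modeled arm makes this bound vacuous. The second learns an offset $v_i$ for every arm. Zhu and Kveton (2022) do so under a known Gaussian prior and obtain Bayes regret $\tilde O(\sqrt{(d+K)n})$. This bound charges for all $K$ arms, even when almost all of them fit the model. Their aim is to be efficient when the model is good and robust when it is not. They leave open how to recover $\sqrt{dn}$ as the offsets vanish, and how to analyze the case where the size of the offsets is unknown.

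We determine how far efficiency and robustness can be combined when the offsets are arbitrary. For an accuracy $\Delta>0$, define the *effective number of misspecified arms*

$$
s_v(\Delta)=\sum_{i:\ |v_i|\ge \Delta/\sqrt d}\min\Big\{1,\frac{v_i^2}{\Delta^2}\Big\}. \tag{1}
$$

Suppose that the regret must be at most $B$ whenever $v=0$. We show that, up to logarithmic factors, the agent can come within $\Delta\ge B/n$ per round of the best well-specified arm exactly when

$$
\min\{K,\ d\,s_v(\Delta)\}\ \le\ B\Delta .
$$

Competing with the best arm overall costs one more term, which we also determine.

As an example, consider a catalog with millions of items. The features describe most items well. A few items are far worse than they look, perhaps because they are defective or their descriptions are misleading, and many others are slightly off. The largest error is then large, and there are too many items to learn one by one. Formula (1) says what each item costs. A gross error counts as one, a moderate error counts by its square, and an error below $\Delta/\sqrt d$ is free.

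Our contributions are as follows. First, we design an estimator that takes the median prediction of ridge regressions fitted on random subsets of arms (Section 4). Second, we build an algorithm on it, `MedLinUCB`, which needs no information about $v$ (Section 5). Third, we prove upper and lower bounds that match, up to logarithmic factors, for all $B$ and $v$ (Section 6). Finally, we deduce the minimax rates for sparse offsets and for norm balls. The two known rates above are endpoints of this family.

## 2 Related Work

Our model is that of Zhu and Kveton (2022) without the prior. It is a special case of the hybrid model of Li et al. (2010), which Das and Sinha (2024) analyzed under a diversity condition. The regret bounds for these models are polynomial in $K$.

Most work on misspecification measures it by a single number. The $\sqrt d$ amplification of a uniform error is due to Du et al. (2020) and Lattimore et al. (2020). Foster et al. (2020) and Takemura et al. (2021) adapt to an unknown error level, and Maran and Szepesvári (2026) study kernel models. Krishnamurthy et al. (2021) use an average error, with a polynomial dependence on $K$. Liu et al. (2023) allow errors that are small relative to the suboptimality gaps. Bounds for corrupted rewards (He et al., 2022) grow with the total corruption, and a single persistent offset can make that total linear in $n$.

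The closest work is Ghosh et al. (2017). They test for large non-sparse deviations from linearity. They also show that an algorithm that is optimal for linear bandits can have linear regret under a sparse deviation. Our results isolate the cause: a fixed number of deviating arms can force linear regret only if the model underestimates an optimal arm. Trade-offs between regret guarantees are known in multi-armed bandits (Lattimore, 2015) and in model selection (Marinov and Zimmert, 2021; Zhu and Nowak, 2022). To our knowledge, no earlier result characterizes the cost of a general profile of errors.

We borrow several techniques. The layers of our algorithm follow Auer (2002) and Chu et al. (2011). The estimator is a relative of median-of-means (Lugosi and Mendelson, 2019). We count its samples with a subsampling argument from the study of fault-tolerant spanners (Dinitz and Krauthgamer, 2011; Bodwin and Patel, 2019), and with a down-weighting step similar to that of He et al. (2022). We handle feedback between layers by a description-length argument, as in adaptive data analysis (Dwork et al., 2015). The lower bound combines the nearly orthogonal features of Du et al. (2020) with the argument of Lattimore (2015).

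## 3 Robust Contextual Linear Bandits Without a Prior

We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\|z\|_V=\sqrt{z^\top Vz}$. We assume $2\le d\le n$ and $K\ge3$, and set $\iota=\log(8nK)\ge 3$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\iota$.

In round $t\in[n]$, the agent observes a non-empty set $\mathcal A_t\subseteq[K]$ of available arms and contexts $x_{i,t}\in\mathbb R^d$. It pulls $I_t\in\mathcal A_t$ and observes $r_{I_t,t}$, where

$$
r_{i,t}=\mu_{i,t}+\epsilon_{i,t},\qquad \mu_{i,t}=x_{i,t}^\top\theta+v_i . \tag{2}
$$

Here $\|x_{i,t}\|\le1$, $\|\theta\|\le1$, and $|v_i|\le1$. The noise variables are independent, zero-mean, and $1$-sub-Gaussian. The contexts and the sets $\mathcal A_t$ are fixed before the first round. Otherwise they are arbitrary, and they may depend on $\theta$ and $v$.

We use two performance measures, the *regret* and the *capped regret*:

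$$
R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{i\in\mathcal A_t}\mu_{i,t}-\mu_{I_t,t}\Big),\qquad
\underline R(n)=\mathbb E\sum_{t=1}^n\Big(\max_{i\in\mathcal A_t}\underline\mu_{i,t}-\mu_{I_t,t}\Big)_+ ,
$$

where $\underline\mu_{i,t}=\min\{\mu_{i,t},\,x_{i,t}^\top\theta\}$.

Let $D_v(\Delta)=\min\{K,d\,s_v(\Delta)\}$. This function is non-increasing and left-continuous. For $B>0$, define the *critical accuracy*

$$
\Delta_B(v)=\max\{\Delta\in(0,1]:\ D_v(\Delta)\ge B\Delta\}, \tag{3}
$$

and set it to zero if there is no such $\Delta$. We say that $v$ *dominates* $v'$ if $|v'_i|\le|v_{\pi(i)}|$ for all $i$ and some permutation $\pi$. In that case $\Delta_B(v')\le\Delta_B(v)$.

### 3.1 Discussion

The capped regret credits each arm with its true mean reward, up to what the linear model predicts for it. It is at least the regret against the best arm with $v_i=0$, and

$$
\underline R(n)\le R(n)\le\underline R(n)+n\|v\|_\infty . \tag{4}
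$$

The two measures coincide if every round has an optimal arm with $v_i\le0$. So the capped regret measures the cost of being misled by wrong arms. The remainder of $R(n)$ is the cost of missing an arm that is better than its features suggest. We characterize both.

Model (2) covers any reward function on a finite set of actions whose residual from a linear function lies in $[-1,1]$. To see this, treat each context–action pair as an arm, and let $\mathcal A_t$ hold the pairs offered in round $t$. The pair $(\theta,v)$ need not be unique, and our upper bound holds for each choice of it.

## 4 Estimation

Fix a budget $B\in[\sqrt{dn},n]$. The algorithm has layers $\ell=1,\dots,L$, where $L=\lfloor\log_2(n/B)\rfloor\le\log n$. Their parameters are

$$
\Delta_\ell=2^{-\ell},\quad m_\ell=\Delta_\ell^{-2},\quad N_\ell=\frac{B\Delta_\ell}{d},\quad p_\ell=\frac1{32N_\ell},\quad c_\ell=21\iota\Delta_\ell .
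$$

We use the same formulas for $\Delta_0$ and $c_0$. Since $\Delta_\ell\ge B/n$, we have $N_\ell\ge1$. Layer $\ell$ aims at accuracy $c_\ell$ and tolerates $N_\ell$ effective misspecified arms. This section describes one layer and omits its index.

### 4.1 Estimation of $\theta$

Each pull is made by at most one layer. A layer records the number $n_i$ of its own pulls of arm $i$, together with their average context $\bar x_i$ and average reward $\bar r_i$. The arm is *mature* if $n_i\ge m$, and *immature* otherwise.

The layer may also permanently *flag* an arm, which means that it no longer trusts the linear model for that arm. If $K\le B\Delta$, the layer can afford to distrust every arm. We then call it *saturated*, and it flags all arms from the start.

The *query* and *baseline* of arm $i$ in round $t$ are

$$
(z_{i,t},o_{i,t})=\begin{cases}(x_{i,t},\,0)&\text{if $i$ is immature},\\ (x_{i,t}-\bar x_i,\ \bar r_i)&\text{if $i$ is mature}.\end{cases}
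$$

When the layer pulls arm $i$, it stores the *row* $(z_{i,t},\,r_{i,t}-o_{i,t})$, unless the arm is both flagged and immature. In all cases it then updates $n_i$, $\bar x_i$, and $\bar r_i$.

A row from an immature arm is a *level row*. It is biased by $v_i$, but each arm has at most $m$ such rows. A row from a mature arm is a *contrast row*. The offset cancels in it, as in the within transformation for panel data.

A *committee* $\mathcal C$ is a random subset of $[K]$ that contains each arm independently with probability $p$. It gives row $(z_u,y_u)$ the weight

$$
g_u=\begin{cases}\mathbb 1\{i\in\mathcal C\}&\text{for a level row of arm } i,\\ p&\text{for a contrast row},\end{cases}
$$

and estimates $\theta$ by

$$
\hat\theta_{\mathcal C}=V_{\mathcal C}^{-1}\sum_u g_uz_uy_u,\qquad V_{\mathcal C}=I_d+\sum_u g_uz_uz_u^\top .
$$

### 4.2 Prediction of $\mu_{i,t}$ and Its Uncertainty

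A committee is *narrow* for a query $z$ if $\|z\|_{V_{\mathcal C}^{-1}}\le\Delta$, and *wide* otherwise. In each round, the layer draws $M=\lceil96\iota\rceil$ new independent committees.

Arm $i$ is *unresolved* if it is flagged and immature, or if more than half of the committees are wide for $z_{i,t}$. Otherwise the layer predicts

$$
\hat\mu_{i,t}=o_{i,t}+\operatorname{median}\{z_{i,t}^\top\hat\theta_{\mathcal C}:\ \mathcal C\text{ is drawn and narrow for }z_{i,t}\}. \tag{5}
$$

This estimates $\mu_{i,t}$ for a mature arm and $x_{i,t}^\top\theta$ for an immature one. Both targets are at least $\underline\mu_{i,t}$.

### 4.3 Computational Efficiency

It suffices to store the sums of $z_uz_u^\top$ and $z_uy_u$ over the level rows of each arm, and over all contrast rows. A committee then takes $O(d^2K)$ time to assemble, $O(d^3)$ to invert, and $O(d^2K)$ to evaluate. Over all layers, the cost is $O(\iota^2d^2(d+K))$ per round. This is within a factor $\iota^2$ of the cost in Zhu and Kveton (2022).

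## 5 Algorithm

In each round, `MedLinUCB` moves from coarse layers to fine ones, discarding arms until some layer needs a sample.

**Algorithm 1: `MedLinUCB` with budget $B$.** In each round $t=1,\dots,n$:

1. Set $A^0=\mathcal A_t$ and $U_i^0=2$ for $i\in A^0$.
2. For $\ell=1,\dots,L$, draw the committees of layer $\ell$ and do the following.
   - If $A^{\ell-1}$ contains an unresolved arm, layer $\ell$ pulls the unresolved arm in it with the lowest number. The round *stops* at $\ell$. Go to step 4.
   - Otherwise the round *passes* $\ell$. For $i\in A^{\ell-1}$, compute $\hat\mu^\ell_{i,t}$ by (5) and set
   $$U_i^\ell=\max\{U_i^{\ell-1}-6c_\ell,\ \hat\mu^\ell_{i,t}+c_\ell\}.$$
   Then set $\bar U^\ell=\max_{i\in A^{\ell-1}}U^\ell_i$ and $A^\ell=\{i\in A^{\ell-1}:U_i^\ell\ge\bar U^\ell-6c_\ell\}$.
3. Pull any arm in $A^L$.
4. Each passed layer $\ell$ in which $I_t$ is immature records $\hat\mu^\ell_{I_t,t}-r_{I_t,t}$ as an *audit* of arm $I_t$. If this is its $m_\ell$-th audit of that arm, and the average of these audits exceeds $3c_\ell$, the layer flags the arm.

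Besides the estimator, the algorithm differs from the usual layered scheme in two ways. First, an index can fall by at most $6c_\ell$ in layer $\ell$. This preserves optimism even when an overestimated arm eliminates the best one. Second, the audits let a layer detect overestimated arms from pulls that are made anyway.

The audits make a layer's design depend on its own noise, which is what layered schemes are meant to prevent. We show that the flags carry only $\tilde O(N_\ell)$ bits of information, and that the committees tolerate this much dependence.

## 6 Regret Analysis

**Theorem 1.** *For every $B\in[\sqrt{dn},n]$ and every instance of (2), `MedLinUCB` satisfies*

$$
\underline R(n)=O\big(\iota^3B+\iota\, n\Delta_B(v)\big),
$$

$$
R(n)=O\big(\iota^3B+\iota\, n\Delta_B(v)+\iota\, n\min\{\|v\|_\infty,K/B\}\big).
$$

*The hidden constants are universal.*

**Theorem 2.** *Let the noise be standard Gaussian and $B>0$. Consider any algorithm with $R(n)\le B$ on all instances with zero offsets, and any $v\in[-1,1]^K$.*

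*(a) There is an instance whose offsets are dominated by $v$, whose optimal arm has offset zero, and on which*

$$
\underline R(n)=R(n)\ge\frac{n\Delta_B(v)}{128\log_2(2dK)} .
$$

*(b) There is an instance whose offsets are dominated by $v$ and on which*

$$
R(n)\ge \frac n{96}\min\{\|v\|_\infty,K/B\}.
$$

*In both instances, all arms are always available and the contexts do not change.*

Optimizing over $B$ gives the minimax rates. Let $\Delta_*(v)$ be the largest $\Delta\in(0,1]$ with $D_v(\Delta)\ge n\Delta^2$, or zero if there is none.

**Corollary 1.** *Let $n\ge d^2$. Over all instances whose offsets are dominated by $v$, the minimax capped regret is $\tilde\Theta(\sqrt{dn}+n\Delta_*(v))$. The minimax regret is*

$$
\tilde\Theta\big(\sqrt{dn}+n\Delta_*(v)+\min\{n\|v\|_\infty,\sqrt{Kn}\}\big).
$$

### 6.1 Discussion

The two theorems match. When $v=0$, `MedLinUCB` has regret $\tilde O(B)$. Definition (3) gives $\Delta_{\gamma B}(v)\ge\Delta_B(v)/\gamma$ for $\gamma\ge1$, so logarithmic slack in the budget changes Theorem 2 only logarithmically. Hence no algorithm with that efficiency can improve the other terms of Theorem 1 by more than logarithmic factors, even if it is designed for one particular profile $v$.

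For the classes below and $n\ge d^2$, the minimax capped regret is $\tilde\Theta(\sqrt{dn}+\min\{n,\sqrt{Kn},X\})$. Appendix D proves this and Corollary 1. The last row is the known rate.

| Offsets | $X$ |
|---|---|
| At most $q$ are non-zero | $\sqrt{dqn}$ |
| At most $q$ are non-zero, each of size at most $\varepsilon$ | $\min\{\sqrt{dqn},\ (dq\varepsilon^2)^{1/4}n^{3/4},\ \sqrt d\,\varepsilon n\}$ |
| $\lVert v\rVert_\alpha\le\rho$ with $0<\alpha\le2$ | $n\,(d\rho^\alpha/n)^{1/(\alpha+2)}$ |
| $\lVert v\rVert_\alpha\le\rho$ with $2\le\alpha<\infty$ | $n\,(d^{\alpha/2}\rho^\alpha/n)^{1/(\alpha+2)}$ |
| $\lVert v\rVert_\infty\le\varepsilon$ | $\sqrt d\,\varepsilon n$ |

Counting parameters gives the wrong answer. If the $q$ misspecified arms were known, the model would have $d+q$ parameters and the regret would be $\tilde O(\sqrt{(d+q)n})$. When they are unknown, each one costs as much as $d$ parameters.

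Some robustness is free. With $B=\sqrt{dn}$, the algorithm is nearly optimal on linear instances. Its capped regret is still $\tilde O((q+1)\sqrt{dn})$ for every number $q$ of non-zero offsets, whatever their sizes. Reaching $\sqrt{dqn}$ requires giving up efficiency. If $dq\le K$, an algorithm with budget $B\ge dq$ has capped regret $\tilde\Omega(dqn/B)$ on some such instance. So the parameter $B$ cannot be tuned away.

Theorem 1 also applies to bounded random offsets, by conditioning on them. If they are sub-Gaussian with an unknown scale $\sigma_0$, then $\Delta_B(v)\le\min\{\sqrt d\|v\|_\infty,K/B\}$ gives Bayes regret $\tilde O(B+n\min\{\sqrt d\sigma_0,K/B\})$. For $B=\sqrt{dn}$, this tends to $\tilde O(\sqrt{dn})$ as $\sigma_0\to0$. For $B=\min\{n,\sqrt{(d+K)n}\}$, it recovers the rate of Zhu and Kveton (2022). Theorem 2 aligns the offsets with the contexts, so it does not exclude better Bayes regret when the two are independent.

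### 6.2 Proof of Theorem 1

Call layer $\ell$ *valid* if it is saturated or $s_v(\Delta_\ell)\le N_\ell$. Both conditions are inherited by coarser layers, so the valid layers are $1,\dots,\ell_*$ for some $\ell_*\ge0$.

If $\ell_*<L$, then $D_v(\Delta_{\ell_*+1})>B\Delta_{\ell_*+1}$, and so $\Delta_{\ell_*+1}\le\Delta_B(v)$. If $\ell_*=L$, then $\Delta_{\ell_*}<2B/n$. In both cases,

$$
\Delta_{\ell_*}\le2\max\{B/n,\Delta_B(v)\}. \tag{6}
$$

Call a round *overrated at $\ell$* if layer $\ell$ audits the pulled arm and $v_{I_t}<-4c_\ell$. The following lemma is proved in Appendix C.

**Lemma 1.** *With probability at least $1-1/n$, every valid layer $\ell$ has the following properties.*

*(a) Each of its predictions is within $c_\ell$ of $\mu_{i,t}$ if arm $i$ is mature, and within $c_\ell$ of $x_{i,t}^\top\theta$ otherwise.*

*(b) At most $257\iota B/\Delta_\ell$ rounds stop at $\ell$ or are overrated at $\ell$.*

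Since $|\mu_{i,t}|\le2$, the failure event adds at most $4$ to either regret. We work on its complement.

Consider a round that passes layers $1,\dots,\ell$, where $\ell\le\ell_*$, and is overrated at none of them. Let $i^*$ maximize $\underline\mu_{i,t}$ over $\mathcal A_t$, and write $\underline\mu^*=\underline\mu_{i^*,t}$. We claim that

$$
\underline\mu^*-\mu_{I_t,t}\le12c_\ell . \tag{7}
$$

This is trivial for $\ell=0$, so let $\ell\ge1$.

First we show that $\bar U^\ell\ge\underline\mu^*$. By Lemma 1(a), $U^k_{i^*}\ge\underline\mu^*$ for every $k\le\ell$ with $i^*\in A^{k-1}$. This settles the case $i^*\in A^{\ell-1}$. Otherwise $i^*$ is discarded in some layer $k<\ell$, and then $\bar U^k>\underline\mu^*+6c_k$. The arm with the highest index is never discarded, so $\bar U^j\ge\bar U^{j-1}-6c_j$ for each $j$. Therefore

$$
\bar U^\ell\ge\bar U^k-6\sum_{j=k+1}^{\ell}c_j\ge\bar U^k-6c_k>\underline\mu^* .
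$$

Next we show by induction that $U^k_{I_t}\le\mu_{I_t,t}+6c_k$ for $k\le\ell$. This holds for $k=0$. For $k\ge1$, the hypothesis and $c_{k-1}=2c_k$ give $U^{k-1}_{I_t}-6c_k\le\mu_{I_t,t}+6c_k$. The round is not overrated at $k$, so $I_t$ is mature in layer $k$ or $v_{I_t}\ge-4c_k$. In both cases, Lemma 1(a) gives $\hat\mu^k_{I_t,t}+c_k\le\mu_{I_t,t}+6c_k$. This completes the induction.

Since $I_t\in A^\ell$, we get $\underline\mu^*\le\bar U^\ell\le U^\ell_{I_t}+6c_\ell\le\mu_{I_t,t}+12c_\ell$, which is (7).

Now charge each round to the first valid layer at which it stops or is overrated. By (7), a round charged to $\ell$ costs at most $12c_{\ell-1}$, and an uncharged round costs at most $12c_{\ell_*}$. By Lemma 1(b), (6), and $L\le\iota$,

$$
\underline R(n)\le4+12c_{\ell_*}n+\sum_{\ell=1}^{\ell_*}12c_{\ell-1}\frac{257\iota B}{\Delta_\ell}=O\big(\iota^3B+\iota\, n\Delta_B(v)\big).
$$

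For $R(n)$, note that a round passes a saturated layer $k$ only if all arms in $A^{k-1}$ are mature. Then $U_i^k\ge\mu_{i,t}$ for each of them. So the same argument, restricted to the saturated layers, holds with $\mu$ in place of $\underline\mu$. The last saturated layer, or layer $0$ if there is none, has $\Delta_\ell\le2\max\{B/n,K/B\}$. Thus $R(n)=O(\iota^3B+\iota\,nK/B)$. The better of this bound and (4) proves the theorem. ∎

### 6.3 Proof of Theorem 2

Both parts use the same testing argument. Suppose that we have $K'\ge2$ *candidate* arms and a height $0<h\le K'/(8B)$, with the following instances.

- Instance $0$ has zero offsets. The candidates have mean $0$. The other arms, of which there is at least one, have mean $h/2$.
- Instance $j$, for each candidate $j$, has the same contexts and means, except that arm $j$ has mean $h$.

Let $\tau_j$ be the number of pulls of arm $j$. The assumption on the algorithm gives $(h/2)\sum_j\mathbb E_0\tau_j\le B$, where the sum is over candidates. So the least-pulled candidate satisfies $\mathbb E_0\tau_j\le\min\{n/2,\,2B/(hK')\}$.

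The KL divergence from the law of the history in instance $0$ to that in instance $j$ is $h^2\mathbb E_0\tau_j/2\le hB/K'\le1/8$. By Pinsker's inequality, $\mathbb E_j\tau_j\le n/2+n/4$. Hence in instance $j$,

$$
R(n)\ge nh/8 . \tag{8}
$$

In both constructions below, the non-candidates have context $e_d$, and instance $0$ has parameter $\theta^0=(h/2)e_d$. Both claims are trivial if $v=0$, so assume $v\ne0$.

*Part (b).* Take $K'=K-1$ candidates with context $0$, and let $h=\min\{\|v\|_\infty,K'/(8B)\}$. Instance $j$ has parameter $\theta^0$ and a single non-zero offset, equal to $h$, at arm $j$. The claim follows from (8) and $K'\ge2K/3$.

*Part (a).* Let $\Delta=\Delta_B(v)>0$ and $\Lambda=\log_2(2dK)$. Then $K\ge B\Delta$ and $d\,s_v(\Delta)\ge B\Delta$.

Each arm counted in (1) contributes $1/\kappa_i$, where $\kappa_i=\max\{1,\Delta^2/v_i^2\}\in[1,d]$. Assign it to a power of two $k<d$ with $k\le\kappa_i\le2k$. There are at most $\Lambda$ such powers. So for some $k$, the number $q\ge1$ of assigned arms satisfies

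$$
q/k\ge s_v(\Delta)/\Lambda ,
$$

and each of these arms has $|v_i|\ge\Delta/\sqrt{2k}$.

Choose $G=\lfloor(d-1)/k\rfloor\ge d/(2k)$ disjoint blocks of $k$ coordinates among the first $d-1$. In each block, choose $q+1$ unit vectors, not necessarily distinct, whose pairwise inner products are at most $2\sqrt{\log(q+1)/k}$ in absolute value. They exist because, for normalized random sign vectors, Hoeffding's inequality bounds the failure probability of each pair by $2(q+1)^{-2}$.

Use $K'=\min\{K-1,G(q+1)\}\ge2$ of these vectors as the contexts $x_j$ of the candidates. Then

$$
K'\ge\min\Big\{\frac{2K}3,\frac{d\,s_v(\Delta)}{2\Lambda}\Big\}\ge\frac{B\Delta}{2\Lambda},
$$

so $h=\Delta/(16\Lambda)$ satisfies $h\le K'/(8B)$. Define instance $j$ by

$$
\theta^j=\theta^0+hx_j,\qquad v^j_j=0,\qquad v^j_i=-h\,x_i^\top x_j\quad(i\ne j).
$$

It has the required means, and $\|\theta^j\|\le1$. Its offsets vanish outside the block of $j$, so at most $q$ of them are non-zero. Each has size at most $2h\sqrt{\Lambda/k}\le\Delta/\sqrt{2k}$. Hence $v$ dominates $v^j$. The optimal arm $j$ has offset zero, so $\underline R(n)=R(n)$, and (8) proves the claim. ∎

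## 7 Conclusions

We determined the trade-off between efficiency and robustness in contextual linear bandits with arm-specific offsets, up to logarithmic factors and for every profile of offset magnitudes. The cost of misspecification is set by the effective number of misspecified arms, and one polynomial-time algorithm attains it without knowing the profile.

The work has limitations. We did not optimize the constants or logarithms, and we report no experiments. The contexts must be fixed in advance. Some such condition is needed, because adaptive contexts can force regret $\Omega(K^{1/4}\sqrt{dn})$ for $K\le d$ even when $v=0$ (Jin, 2026). Finally, our contrast rows rely on additive offsets, so generalized linear models would need a different estimator.

## A Number of Rows

In Appendices A and B, we fix a layer and its realized rows. All probabilities and expectations are over one independent committee $\mathcal C$.

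**Lemma 2.** *Suppose that, for each stored row $u$, a committee built on the earlier rows is wide for $z_u$ with probability at least $3/8$. Then the number $T$ of rows satisfies*

$$
T\le\frac{8d\iota}{p\Delta^2}=\frac{256\,\iota B}{\Delta}. \tag{9}
$$

*Proof.* Draw one committee and use it for the whole sequence. Let $V_u$ be its matrix before row $u$. We choose weights $\omega_u\in[0,g_u]$ in order, and set

$$
W_u=I_d+\sum_{u'<u}\omega_{u'}z_{u'}z_{u'}^\top\preceq V_u .
$$

Row $u$ increases $\log\det W$ by $\log(1+\omega_u\|z_u\|^2_{W_u^{-1}})\ge0$. We show that the expected increase is at least $p\Delta^2/8$. We use that $\log(1+y)\ge3y/4$ for $y\in[0,1/2]$.

For a contrast row, set $\omega_u=p$. With probability at least $3/8$, we have $\|z_u\|_{W_u^{-1}}\ge\|z_u\|_{V_u^{-1}}>\Delta$. So the expected increase is at least $9p\Delta^2/32$.

For a level row of arm $i$, let $V_u^-$ and $W_u^-$ be $V_u$ and $W_u$ with the level rows of arm $i$ removed. Then $W_u^-\preceq V_u^-\preceq V_u$. Consider the event

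$$
i\in\mathcal C\quad\text{and}\quad\|z_u\|_{(V_u^-)^{-1}}>\Delta .
$$

The matrix $V_u^-$ does not depend on whether $i\in\mathcal C$, so this event has probability at least $3p/8$. On the event, set $\omega_u=\Delta^2/\|z_u\|^2_{(W_u^-)^{-1}}<1$. Otherwise set $\omega_u=0$.

By this choice, every earlier level row $u'$ of arm $i$ satisfies

$$
\omega_{u'}z_{u'}z_{u'}^\top\preceq\Delta^2W_{u'}^-\preceq\Delta^2W_u^- .
$$

There are at most $m=\Delta^{-2}$ such rows, so $W_u\preceq2W_u^-$. On the event, it follows that $\omega_u\|z_u\|^2_{W_u^{-1}}\ge\Delta^2/2$. So the expected increase is at least $9p\Delta^2/64$.

Finally, $\|z_u\|\le2$ and $T\le n$ give $\log\det W_{T+1}\le d\log(1+4n/d)\le d\iota$. Hence $Tp\Delta^2/8\le d\iota$. ∎

## B Accuracy of a Random Committee

Write each response as $y_u=z_u^\top\theta+b_u+\xi_u$. For a level row of arm $i$, the bias is $b_u=v_i$, and $\xi_u$ is the noise of that pull. For a contrast row, $b_u=0$, and $\xi_u$ is the noise of that pull minus the average noise in the layer's earlier pulls of the same arm.

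Fix a query $z$. If $\mathcal C$ is narrow, let $\lambda_{\mathcal C}$ be the vector with entries $g_uz^\top V_{\mathcal C}^{-1}z_u$. If it is wide, let $\lambda_{\mathcal C}=0$. Since $\sum_ug_u(z^\top V_{\mathcal C}^{-1}z_u)^2\le\|z\|^2_{V_{\mathcal C}^{-1}}$, the Cauchy–Schwarz inequality gives

$$
(\lambda_{\mathcal C}^\top a)^2\le\Delta^2\sum_ug_ua_u^2\qquad\text{for every vector }a. \tag{10}
$$

Define $Q(z)=\mathbb E[\lambda_{\mathcal C}\lambda_{\mathcal C}^\top]$, which does not depend on the responses. Using $g_u\le1$ and $\mathbb Eg_u=p$ in (10), we get

$$
\operatorname{tr}Q(z)\le\Delta^2,\qquad\|Q(z)\|_{\mathrm{op}}\le p\Delta^2 . \tag{11}
$$

The factor $p$ in the second bound will pay for the dependence that the audits create.

Call a committee *misleading* for $z$ if it is narrow and $|z^\top(\hat\theta_{\mathcal C}-\theta)|>19\iota\Delta$.

**Lemma 3.** *Suppose that the layer is valid, that (9) holds, and that $\xi^\top Q(z)\xi\le2\iota^2\Delta^2$. Then a committee is misleading for $z$ with probability at most $3/32$.*

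*Proof.* For a narrow committee,

$$
z^\top(\hat\theta_{\mathcal C}-\theta)=-z^\top V_{\mathcal C}^{-1}\theta+\lambda_{\mathcal C}^\top b+\lambda_{\mathcal C}^\top\xi .
$$

The first term is at most $\Delta$ in absolute value, because $V_{\mathcal C}\succeq I_d$ and $\|\theta\|\le1$.

The second term vanishes in a saturated layer, which has no level rows. Otherwise $s_v(\Delta)\le N$, and the set $S=\{i:|v_i|>\Delta\}$ has at most $N$ elements. So $\mathcal C$ meets $S$ with probability at most $pN=1/32$.

Split the remaining arms according to whether $|v_i|\ge\Delta/\sqrt d$. Each arm has at most $m$ level rows, so

$$
\mathbb E\sum_{\text{rows of arms outside }S}g_ub_u^2\le p\Big(m\Delta^2s_v(\Delta)+T\frac{\Delta^2}d\Big)\le\frac1{32}+8\iota\le9\iota .
$$

By Markov's inequality, this sum exceeds $288\iota$ with probability at most $1/32$. Outside these two events, (10) gives $|\lambda_{\mathcal C}^\top b|\le17\sqrt\iota\,\Delta$.

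For the third term, $\mathbb E(\lambda_{\mathcal C}^\top\xi)^2=\xi^\top Q(z)\xi\le2\iota^2\Delta^2$. So $|\lambda_{\mathcal C}^\top\xi|>8\iota\Delta$ with probability at most $1/32$.

The lemma follows because $1+17\sqrt\iota+8\iota\le19\iota$ for $\iota\ge3$. ∎

## C Proof of Lemma 1

Draw the committees of all rounds and layers in advance. Also give each layer, and step 3 of the algorithm, its own independent copy of the noise array $(\epsilon_{i,t})$, to be used for the pulls that it makes. This does not change the law of the run, because the layer that pulls in round $t$ is determined before the noise of that round is seen.

Let $S_\ell=\{i:|v_i|>\Delta_\ell\}$. We define three events and then combine them.

### C.1 Committees and Averages

Event $E_1$ concerns every round, layer, and arm. It states that, for the arm's query, the fractions of wide and of misleading committees among the $M$ drawn exceed their respective probabilities by at most $1/8$. The committees of a round are independent of the rows and queries at its start. By Hoeffding's inequality, each of these $2nKL$ statements fails with probability at most $e^{-M/32}\le e^{-3\iota}$.

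Event $E_2$ concerns every layer, arm, and $k\le n$. It states that the average noise in the layer's first $k$ pulls of the arm, if they occur, is at most $\sqrt{6\iota/k}$ in absolute value. It states the same for the first $k$ audits. Whether a round is such a pull or audit is decided before its noise is seen. So the exponential supermartingale bound gives $\mathbb P(E_2^c)\le4nKLe^{-3\iota}$. For $k\ge m_\ell$, these averages are at most $2\iota\Delta_\ell$ in absolute value.

### C.2 Dependence Through the Flags

Fix a valid layer $\ell$. A *schedule* assigns a flagging time in $[n]\cup\{\infty\}$ to each pair of an unsaturated layer $k\le\ell$ and an arm in $S_\ell$. If $\ell$ is saturated, there is only one schedule. Otherwise $|S_\ell|\le N_\ell$. In both cases the number of schedules is at most $(n+1)^{LN_\ell}\le\exp(N_\ell\iota^2)$.

The *replay* of a schedule runs layers $1,\dots,\ell$ with the same contexts, committees, and noise arrays, but makes no audits. Its unsaturated layers raise exactly the scheduled flags, at the ends of the scheduled rounds. A round that passes layer $\ell$ is ignored.

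Fix a schedule, and condition on all committees and on the noise arrays of layers $1,\dots,\ell-1$. In the replay, the rounds that reach layer $\ell$ and their sets $A^{\ell-1}$ are now fixed. Whether an arm is unresolved in layer $\ell$ depends on flags, counts, contexts, and committees, but not on the layer's rewards. So the layer's pulls, its queries, and the matrices $Q(z_{i,t})$ are all fixed, while its noise array keeps its original law.

Each $\xi_u$ is a linear function of that array. The coefficient vectors of the level rows are orthonormal. Those of the contrast rows have squared norms at most $2$. They are also mutually orthogonal: different arms have disjoint supports, and for the same arm an earlier vector sums to zero while a later one is constant on its support. Hence the coefficient vector of $a^\top\xi$ has norm at most $\|a_{\rm level}\|+\sqrt2\|a_{\rm contrast}\|\le\sqrt3\|a\|$, and

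$$
\mathbb E\exp(a^\top\xi)\le\exp(3\|a\|^2/2)\qquad\text{for all }a.
$$

We now apply the inequality of Hsu et al. (2012). It states that if $\mathbb E\exp(a^\top\xi)\le\exp(\sigma^2\|a\|^2/2)$ for all $a$, and $Q$ is positive semi-definite, then for every $y>0$,

$$
\mathbb P\Big(\xi^\top Q\xi>\sigma^2\big(\operatorname{tr}Q+2\sqrt{y\operatorname{tr}(Q^2)}+2y\|Q\|_{\mathrm{op}}\big)\Big)\le e^{-y}.
$$

Since $\operatorname{tr}(Q^2)\le\|Q\|_{\mathrm{op}}\operatorname{tr}Q$, the threshold is at most $\sigma^2(2\operatorname{tr}Q+3y\|Q\|_{\mathrm{op}})$. Take $\sigma^2=3$ and $y=2N_\ell\iota^2$, and use (11). For each round $t$ and arm $i$, with probability at least $1-e^{-y}$, the rows stored before round $t$ satisfy

$$
\xi^\top Q(z_{i,t})\xi\le3\Delta_\ell^2\Big(2+\frac{3\iota^2}{16}\Big)\le2\iota^2\Delta_\ell^2 . \tag{12}
$$

Event $E_3$ states that (12) holds for all valid layers, schedules, rounds, and arms. For a fixed layer, round, and arm, the union bound over schedules gives failure probability at most $\exp(-N_\ell\iota^2)\le e^{-3\iota}$. So $\mathbb P(E_3^c)\le nKLe^{-3\iota}$.

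### C.3 Combining the Events

The three events hold together with probability at least $1-7nKLe^{-3\iota}\ge1-1/n$. Assume that they do.

A row is stored only when more than half of the committees are wide. By $E_1$, the hypothesis of Lemma 2 holds, and so (9) holds in every layer.

We prove two statements together by induction on the round:

1. In each valid layer $\ell$, every median in (5) is within $19\iota\Delta_\ell$ of $z_{i,t}^\top\theta$.
2. Each valid unsaturated layer $\ell$ flags only arms in $S_\ell$.

Assume both for all rounds before $t$, and fix a valid layer $\ell$. The layers $k\le\ell$ are valid, and $S_k\subseteq S_\ell$. So the flags raised so far in the unsaturated ones form a schedule, once all other flagging times are set to $\infty$. Audits affect the run only through flags. Therefore the rows and queries of layer $\ell$ at the start of round $t$ equal those in the replay of this schedule, and (12) holds in the actual run.

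By Lemma 3 and $E_1$, at most a fraction $7/32<1/4$ of the committees are misleading. When the layer predicts, at least half of the committees are narrow. So a strict majority of the narrow ones are accurate to within $19\iota\Delta_\ell$, and so is their median. This proves statement 1 for round $t$.

By statement 1 and $E_2$, the average of the first $m_\ell$ audits of arm $i$, if completed by round $t$, is within $21\iota\Delta_\ell=c_\ell$ of $-v_i$. An arm flagged in round $t$ therefore has $v_i<-2c_\ell$, and lies in $S_\ell$. This proves statement 2 and completes the induction.

For an immature arm, part (a) of the lemma is implied by statement 1. For a mature arm, $\bar r_i+z_{i,t}^\top\theta$ differs from $\mu_{i,t}$ by an average of at least $m_\ell$ noise terms. So part (a) follows from statement 1 and $E_2$.

For part (b), we count three kinds of rounds.

- At most $256\iota B/\Delta_\ell$ rounds stop at $\ell$ and store a row, by (9).
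- Every other round that stops at $\ell$ pulls a flagged immature arm. A valid layer flags at most $B\Delta_\ell$ arms, whether or not it is saturated. So there are at most $m_\ell B\Delta_\ell=B/\Delta_\ell$ such rounds.
- A saturated layer makes no audits. In an unsaturated layer, an arm with $v_i<-4c_\ell$ is flagged at its $m_\ell$-th audit. It is never audited again, because a round cannot pass the layer while a flagged immature arm is in $A^{\ell-1}$. So at most $m_\ell|S_\ell|\le B/\Delta_\ell$ rounds are overrated at $\ell$.

The total is at most $257\iota B/\Delta_\ell$. ∎

## D Minimax Rates

*Proof of Corollary 1.* We first show that

$$
B\ge n\Delta_*(v)\quad\Longrightarrow\quad\Delta_B(v)\le B/n . \tag{13}
$$

If $\Delta_B(v)>B/n$, then $\Delta=\sqrt{B\Delta_B(v)/n}$ lies strictly between $B/n$ and $\Delta_B(v)$. So $D_v(\Delta)\ge B\Delta_B(v)=n\Delta^2$, and thus $\Delta_*(v)>B/n$. This proves (13).

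For the capped regret, use Theorem 1 with $B=\max\{\sqrt{dn},n\Delta_*(v)\}$. For the regret, also include $\min\{n\|v\|_\infty,\sqrt{Kn}\}$ in this maximum, which ensures that $n\min\{\|v\|_\infty,K/B\}\le B$. In both cases $B\le n$, and (13) gives the bound $\tilde O(B)$.

For the lower bounds, let $B$ be the worst-case regret, or capped regret, of an algorithm over the class. The class contains all instances with zero offsets, where the two measures agree. So Theorem 2 applies. Also $B=\Omega(\sqrt{dn})$, by the two-armed lower bound of Chu et al. (2011) for $n\ge d^2$.

If $B<n\Delta_*(v)$, then $D_v(\Delta_*(v))\ge B\Delta_*(v)$, and so $\Delta_B(v)\ge\Delta_*(v)$. Theorem 2(a) then gives $B=\tilde\Omega(n\Delta_*(v))$. For the regret, Theorem 2(b) gives $B\ge\min\{n\|v\|_\infty,\sqrt{Kn}\}/96$. ∎

*The table.* Suppose that $v$ has $q$ entries of size $\varepsilon$ and is zero elsewhere. Then $s_v(\Delta)=q\min\{1,\varepsilon^2/\Delta^2\}$ for $\Delta\le\sqrt d\,\varepsilon$, and $s_v(\Delta)=0$ beyond that. Hence

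$$
\Delta_*(v)=\min\Big\{1,\ \sqrt{K/n},\ \sqrt{dq/n},\ (dq\varepsilon^2/n)^{1/4},\ \sqrt d\,\varepsilon\Big\}. \tag{14}
$$

This gives the second row, and $\varepsilon=1$ gives the first. For $q=K$, the fourth term is the geometric mean of the second and fifth, which gives the last row.

If $\|v\|_\alpha\le\rho$, a termwise comparison in (1) gives $d\,s_v(\Delta)\le d^{\max\{1,\alpha/2\}}(\rho/\Delta)^\alpha$. So

$$
\Delta_*(v)\le\bar\Delta:=\min\Big\{1,\ \sqrt{K/n},\ \big(d^{\max\{1,\alpha/2\}}\rho^\alpha/n\big)^{1/(\alpha+2)}\Big\}.
$$

Theorem 1 with $B=\max\{\sqrt{dn},n\bar\Delta\}$, together with (13), gives the upper bound.

For the lower bound, we may assume $n\bar\Delta^2\ge d$, since otherwise $\sqrt{dn}$ dominates. If $\alpha\le2$, take $\lfloor n\bar\Delta^2/d\rfloor$ offsets of size $\bar\Delta$. If $\alpha\ge2$, take $\lfloor n\bar\Delta^2\rfloor$ offsets of size $\bar\Delta/\sqrt d$. In each case the vector has at most $K$ non-zero entries and lies in the ball, and (14) gives $\Delta_*(v)\ge\bar\Delta/2$. Corollary 1 completes the proof. ∎
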